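# Online MCMC Thinning at the Optimal Kernelized Stein Discrepancy Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian computation often needs a small, equally weighted set of points that represents a target distribution. Hawkins, Koppel and Zhang (2022) thin an MCMC stream online and bound the mean squared kernelized Stein discrepancy (KSD) after $n$ steps by $Cn\log n/f(n)^2$, where $f(n)$ is a lower bound on the number of retained points. We give an online algorithm that retains at most $m=f(n)$ points and replaces the factor $n\log n$ by a power of $\log m$. When the score is analytic, the factor tends to zero. For the inverse multiquadric kernel and a dissipative target whose score is analytic in the tube of half-width $1/2$, the KSD of the algorithm is
$$m^{-1}\,2^{-(1+o(1))\sigma_m/\pi},$$
where $\sigma_m\asymp\sqrt{\log m}$ is the smallest norm of the score on the level set $\{p=1/m\}$. We prove that no $m$ points in $\mathbb R^d$ do better, including the constant in the exponent. The retained points may be any fixed fraction less than one of the chain, and no method that only appends points can reach this rate.

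## 1 Introduction

A posterior sample is usually an input to further computation, and each retained state costs one run of a simulator or one stored model. The size $m$ of the retained set, called the *dictionary*, must therefore be weighed against its accuracy. The KSD measures accuracy without the normalizing constant of the target, so it can guide this choice while the sampler is running.

Hawkins et al. (2022) proposed KSD Thinning (KSDT), which deletes past samples as well as adding new ones. Their main theorem gives
$$\mathbb E\big[\mathrm{KSD}(q_{\mathbf D_n})^2\big]\le C\,\frac{n\log n}{f(n)^2}\tag{1}$$
when the dictionary $\mathbf D_n$ is kept above size $f(n)$. The proof uses $n$ candidate samples at each step. At best, (1) is the Monte Carlo rate up to a logarithm, and for $f(n)=\sqrt{n\log n}$ it does not tend to zero. We ask for the best tradeoff between size and accuracy, and whether deletion is needed to attain it.

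### 1.1 Related Work

Stein Point MCMC (SPMCMC; Chen et al., 2019) and Stein Thinning (Riabiz et al., 2022) select points greedily and guarantee a KSD of order $\sqrt{\log m/m}$. The strongest equal-weight guarantee for MCMC input that we know is that of Stein Kernel Thinning (Li et al., 2024; see also the survey of Liu et al., 2026). This offline method builds on kernel thinning (Dwivedi and Mackey, 2021) and reaches $\mathrm{polylog}(m)/m$ from $m^2$ chain states.

Rates near $1/m$ from about $m$ samples are known in other settings. Hayakawa (2026) obtains them with unequal positive weights on i.i.d. samples, for bounded kernels with exponential spectral decay. Dwivedi et al. (2019) and Ezeunala et al. (2026) obtain low-discrepancy sequences by online thinning of uniform samples. Phillips and Tai (2020) prove a coreset lower bound of order $1/m$. Their bound concerns a worst-case input, whereas our target is fixed.

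Several of our tools are borrowed. Reweighting by KSD minimization is due to Liu and Lee (2017). Our rounding step is the flight phase of the cube method (Deville and Tillé, 2004), which Chopin and Ducrocq (2021) applied to MCMC output. Passing rounding errors to the variables not yet rounded is in the spirit of Babai (1986). Li et al. (2024) showed that Stein kernels inherit low numerical rank from the base kernel. Our tail estimate is a restricted range inequality of the kind introduced by Mhaskar and Saff (1985), and potential theory on a strip was used for weighted approximation by Tanaka et al. (2017). Testing an equal-weight rule near an extreme node goes back to Bernstein (see Peled, 2010).

### 1.2 Contributions

| Method | Online | Discards past samples | Chain states | KSD bound with $m$ points |
|---|---|---|---|---|
| SPMCMC | yes | no | $m^2$ | $\sqrt{\log m/m}$ |
| KSDT, $n\ge m$ steps | yes | yes | $n^2$ | $\sqrt{n\log n}/m$ |
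| Stein Kernel Thinning | no | yes | $m^2$ | $\mathrm{polylog}(m)/m$ |
| This work, Lipschitz score | yes | yes | $O(m)$ | $\mathrm{polylog}(m)/m$ |
| This work, analytic width $1/2$ | yes | yes | $O(m)$ | $2^{-(1+o(1))\sigma_m/\pi}/m$ (optimal) |

*Table 1: Guarantees for equally weighted dictionaries in fixed dimension.*

- **C1.** We give a polynomial-time online thinning algorithm. Theorem 1 shows that its KSD is at most $m^{-1}e^{-c\sqrt{\log m}}$ for dissipative targets with analytic score. To our knowledge this is the first $o(1/m)$ guarantee for equal-weight thinning of MCMC output.
- **C2.** Theorem 2 is a lower bound for every set of $m$ points. For analytic width $1/2$ it matches Theorem 1, with the sharp constant $(\log 2)/\pi$ (Corollary 1).
- **C3.** Corollary 2 shows that deleting past samples is necessary for this rate.

## 2 Online KSD Thinning by Peeling

The target $\mathbb P$ has a positive density $p=\tilde p/Z$ on $\mathbb R^d$ and score $s=\nabla\log p$. We observe a Markov chain $x_0,x_1,\dots$ with the values of $\tilde p$ and $s$ at each state. The initial state is deterministic, and we choose coordinates so that $x_0=0$. A dictionary $\mathbf D$ is a finite multiset, and $q_{\mathbf D}$ is its empirical measure. Our algorithm uses each time index at most once in a dictionary.

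### 2.1 Kernelized Stein Discrepancy

Let $\mathcal H$ be the reproducing kernel Hilbert space of the inverse multiquadric (IMQ) kernel $k(x,y)=(1+|x-y|^2)^{-1/2}$. For $g\in\mathcal H^d$ put $\mathcal Ag=\nabla\cdot g+s\cdot g$. Then $\mathcal Ag(x)=\langle g,\phi(x)\rangle$, where $\phi(x)=s(x)k(x,\cdot)+\nabla_xk(x,\cdot)$. The Stein kernel is $k_0(x,y)=\langle\phi(x),\phi(y)\rangle$, and
$$\mathrm{KSD}(q_{\mathbf D})=\frac1{|\mathbf D|}\Big\|\sum_{x\in\mathbf D}\phi(x)\Big\|,\qquad \|\phi(x)\|^2=|s(x)|^2+d.\tag{2}$$
If $\int|s|\,d\mathbb P<\infty$, then $\int\mathcal Ag\,d\mathbb P=0$ for all $g\in\mathcal H^d$ (Gorham and Mackey, 2017, Proposition 1).

### 2.2 Online Thinning - Outer Loop

Fix a retention fraction $\theta\in(0,1)$ and buffer sizes $N(t)\to\infty$ with $N(0)=0$ and $N(t)-N(t-1)\in\{0,1\}$. The dictionary size is $f(t)=\lfloor\theta N(t)\rfloor$. This covers both growth rates tested by Hawkins et al., namely $f(t)\sim t/2$ and $f(t)\sim\sqrt{t\log t}$.

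> **Algorithm 1 (Online thinning).** Start with an empty buffer and $\mathbf D_0=\{x_0\}$. For $t=1,2,\dots$:
>
> 1. Add $x_t$ to the buffer. If the buffer has more than $N(t)$ states, discard the oldest.
> 2. If $f(t)>f(t-1)$, let $\mathbf D_t$ be the output of Algorithm 2 on the buffer with $m=f(t)$. Otherwise let $\mathbf D_t=\mathbf D_{t-1}$.

### 2.3 Online Thinning - Inner Loop

The inner loop discards the samples of lowest density and assigns fractional weights to the rest. It then rounds the weights to $0$ or $1$ in thin shells, from the outside in. The error made in each shell is absorbed by the weights inside it. The last error is confined to a tiny ball, on which $\phi$ is nearly constant.

Relabel the buffer as $x_1,\dots,x_N$, so that $m=\lfloor\theta N\rfloor$. Write $B(x,r)$ for a closed ball, and define
$$L=\log m,\qquad \Omega=\{x:\tilde p(x)\ge\tilde p(0)L^{7d+6}/m\},\qquad r_j=L(1-L^{-4})^j.$$
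Let $J$ be the first index with $r_J\le m^{-1/(2d)}$. For $0\le j\le J$ put $\Omega_j=\Omega\cap B(0,r_j)$ and $I_j=\{i:x_i\in\Omega_j\}$, and put $I_{J+1}=\emptyset$. The budgets for changing weights are
$$\eta_0=\eta=\tfrac13\min\{m/N,\,1-m/N\},\qquad \eta_j=\eta/J\quad(j\ge1).$$
For $w\in\mathbb R^{I_0}$ define the error $E(w)\ge0$ by
$$E(w)^2=\Big(\sum_iw_i-m\Big)^2+\sum_{i,l}w_iw_lk_0(x_i,x_l).\tag{3}$$
Let $\mathcal N$ be the span of the eigenvectors of $(1+k_0(x_i,x_l))_{i,l\in I_0}$ whose eigenvalues are at most $m^{-8}$. A coordinate is *fractional* if it lies in $(0,1)$.

> **Algorithm 2 (Peeling).** If $m<3$ or $|I_0|<m$, return $\{x_0\}$. Otherwise set $w_i=m/N$ for $i\in I_0$. For $j=0,\dots,J$:
>
> 1. *Rebalance.* Replace $w$ by $w+v$, where $v$ minimizes $E(w+v)$ among vectors supported on $I_j$ with $\|v\|_\infty\le\eta_j$.
> 2. *Flight.* While some nonzero vector of $\mathcal N$ is supported on the fractional coordinates in $I_j\setminus I_{j+1}$, move $w$ along it until one more coordinate reaches $0$ or $1$.
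> 3. *Drop.* Set the remaining fractional coordinates in $I_j\setminus I_{j+1}$ to $0$.
>
> Select the indices with $w_i=1$. If there are more than $m$, remove the excess arbitrarily. If there are fewer, add the unselected indices of $I_0$ with smallest $|x_i|$. Return the $m$ selected states.

A weight changes by at most $2\eta$ before its shell is rounded, so all weights stay in $[0,1]$.

### 2.4 Sample Stream Requirement

We assume that the transition kernel $\Pi$ is $V$-uniformly ergodic. That is, for some $\mathbb P$-integrable $V:\mathbb R^d\to[1,\infty)$ and some $\rho<1$,
$$\sup_{|u|\le V}\Big|\Pi^tu(x)-\int u\,d\mathbb P\Big|\le CV(x)\rho^t\qquad\text{for all }x,t.\tag{4}$$
This holds for i.i.d. sampling. It also holds, with $V(x)=1+|x|$, for the Metropolis-adjusted Langevin algorithm (MALA) when the target is distantly dissipative with Lipschitz score, the step size is small enough, and the chain is inwardly convergent (Chen et al., 2019, Theorem 3). These are the two samplers in the main theorem of Hawkins et al.

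## 3 Convergence

This section states the upper bound, the lower bound and their consequences. The proofs are in Appendix A.

### 3.1 Preliminaries

**Definition 1.** The density $p$ is **dissipative** if $s$ is Lipschitz and $s(x)\cdot x\le\lambda'-\lambda|x|^2$ for some $\lambda,\lambda'>0$ and all $x$.

Every distantly dissipative density with Lipschitz score, in the sense of Gorham and Mackey (2017), is dissipative.

**Definition 2.** Let $\mathbb T_a=\{z\in\mathbb C^d:|\mathrm{Im}\,z|<a\}$. The score has **analytic width** $a\in(0,\frac12]$ if it extends holomorphically to $\mathbb T_a$ and grows at most polynomially on $\mathbb T_{a'}$ for each $a'<a$.

The rate depends on how steep the target is where a sample of size $m$ runs out. Define
$$\sigma_m=\min\{|s(x)|:p(x)=1/m\},\qquad \kappa=\frac{2\log2}{\pi}.$$
For dissipative $p$ we have $\sigma_m\asymp\sqrt{\log m}$.

### 3.2 Results

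**Theorem 1 (Online thinning).** *Let $p$ be dissipative, let the stream satisfy (4), and write $m=f(n)$. For large $n$, the dictionary of Algorithm 1 has at most $m$ points and satisfies the following bounds.*

- ***Case 1.*** *With no further assumption,*
$$\mathbb E\big[\mathrm{KSD}(q_{\mathbf D_n})^2\big]\le C\,\frac{(\log m)^{16d+14}}{m^2}.$$
- ***Case 2.*** *If the score has analytic width $a$, then*
$$\mathbb E\big[\mathrm{KSD}(q_{\mathbf D_n})^2\big]\le\frac{\exp\big(-(2a\kappa-o(1))\,\sigma_m\big)}{m^2}.$$

*In both cases, with probability at least $1-m^{-10}$, the dictionary has exactly $m$ points and the bound holds without the expectation.*

Case 1 improves (1) for the IMQ kernel under the MALA hypotheses of Hawkins et al., with one chain state per step. For $f(n)\sim\sqrt{n\log n}$ it gives $\mathrm{polylog}(n)/n$ where (1) gives a constant. Case 2 is the main result, and the next theorem shows that it is sharp when $a=\frac12$.

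**Theorem 2 (Lower bound).** *Let $p$ be dissipative. As $m\to\infty$,*
$$\inf_{1\le|\mathbf D|\le m}\mathrm{KSD}(q_{\mathbf D})\ge m^{-1}\,2^{-(1+o(1))\sigma_m/\pi},$$
*where the infimum is over all multisets in $\mathbb R^d$.*

**Corollary 1 (Optimal rate).** *Assume the conditions of Theorem 1 and analytic width $\frac12$. Then the infimum in Theorem 2 equals $m^{-1}2^{-(1+o(1))\sigma_m/\pi}$. Almost surely, so does $\mathrm{KSD}(q_{\mathbf D_n})$ with $m=f(n)$.*

Thus neither a longer chain nor free placement of the points can improve the exponent.

**Corollary 2 (Deletion is necessary).** *If dictionaries $\mathbf D'_m$ with $|\mathbf D'_m|=m$ are built by appending one point at a time, then $\limsup_m m\,\mathrm{KSD}(q_{\mathbf D'_m})\ge\sqrt d/2$. In Case 2 of Theorem 1, $f(n)\,\mathrm{KSD}(q_{\mathbf D_n})\to0$ almost surely.*

The proof of Theorem 1 also applies to the Gaussian kernel, since it uses only that the unit ball of $\mathcal H$ is uniformly bounded and holomorphic on each $\mathbb T_{a'}$ with $a'<\frac12$. We claim optimality only for the IMQ kernel. The i.i.d. case of (1) allows other kernels and targets that we do not treat.

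## 4 Examples

In each example $s(x)+\Sigma^{-1}x$ is bounded for a positive definite matrix $\Sigma$. Hence $p$ is dissipative and $\sigma_m\sim\sqrt{2\log m/\lambda_{\max}(\Sigma)}$.

**Gaussian targets.** The score is affine, so Corollary 1 applies. For the standard Gaussian in any fixed dimension, the optimal KSD is $m^{-1}2^{-(1+o(1))\sqrt{2\log m}/\pi}$.

**Gaussian mixtures.** With common covariance $\Sigma$ and means $\mu_l$, we have $p(x)\propto e^{-x^\top\Sigma^{-1}x/2}\sum_lc_le^{\nu_l\cdot x}$, where $\nu_l=\Sigma^{-1}\mu_l$ and $c_l>0$. If $a'\max|\nu_l-\nu_{l'}|<\pi$, then on $\mathbb T_{a'}$ the summands have phases in an arc of fixed length less than $\pi$. The modulus of the sum is then comparable to the sum of the moduli. So the score has analytic width $\min\{\frac12,\pi/\max|\nu_l-\nu_{l'}|\}$. This equals $\frac12$ for the bimodal mixture in the sensitivity study of Hawkins et al.

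**Logistic regression.** With a Gaussian prior and covariates $\xi_l$, the logistic function of $\xi_l\cdot z$ is bounded when $|\xi_l\cdot\mathrm{Im}\,z|$ stays below a constant less than $\pi$. So the posterior score has analytic width $\min\{\frac12,\pi/\max|\xi_l|\}$.

## 5 Conclusion

For dissipative targets of analytic width $\frac12$, we determined the best IMQ KSD of $m$ equally weighted points up to a factor $e^{o(\sqrt{\log m})}$, and showed that online thinning of an MCMC chain attains it. The results are asymptotic in fixed dimension. The threshold defining $\Omega$ was chosen for the proof and is far too conservative at practical sample sizes, and we report no experiments. The optimal exponent for scores of smaller analytic width remains open, as does the question of whether $o(1/m)$ is possible without analyticity.

## Appendix A. Convergence Results

Lemmas 1 to 3 describe the test functions and their sums along the chain. Lemmas 4 to 6 use analyticity to control each shell, and the discarded tail, by the region inside it. Together they give Theorem 1. Lemmas 7 and 8 construct the test function for Theorem 2.

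Throughout, $p$ is dissipative and $m$ is large. The positive constants $C,c$ may change from line to line. They may depend on $d$, $p$, $\theta$, the chain and fixed parameters such as $\epsilon$. They do not depend on $m$, $j$, the test function or the position of the buffer in the stream.

| Symbol | Definition |
|---|---|
| $\mathcal F$ | $\{\alpha+\mathcal Ag:\alpha\in\mathbb R,\ g\in\mathcal H^d,\ \alpha^2+\Vert g\Vert^2\le1\}$ |
| $\tau$ | $p(0)L^{7d+6}/m$, so that $\Omega=\{p\ge\tau\}$ |
| $\Vert h\Vert_j$ | $\max_{\Omega_j}\lvert h\rvert$ |
| $\mu_j(h)$ | $N\int_{\Omega_j}\lvert h\rvert\,d\mathbb P$ |

### A.1 The target and the test functions

Definition 1 gives
$$|\log p(x+y)-\log p(x)-s(x)\cdot y|\le C|y|^2,\qquad e^{-C(1+|x|^2)}\le p(x)\le Ce^{-c|x|^2}.\tag{5}$$
It also gives $R_0\ge1$ such that $s(x)\cdot(x-y)\le-c|x|^2$ whenever $|x|\ge R_0$ and $|y|\le1$. We use three consequences.

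- **(P1)** For $|x|\ge R_0$ we have $|s(x)|\asymp|x|$, and $\log p$ decreases along the ray through $x$ at rate at least $c|x|$. Hence $\sigma_m\asymp\sqrt L$. If $|\log(mp(x))|=O(\sqrt L)$, then $x$ is within $O(1)$ of $\{p=1/m\}$, so $|s(x)|\ge\sigma_m-O(1)$.
- **(P2)** We have $B(0,R_0)\subset\Omega=\Omega_0\subset B(0,C\sqrt L)$ and $J\le L^5$. On a segment directed towards a point of $B(0,1)$, $p$ increases until the segment enters $B(0,R_0)$. So if $x\in\Omega_j$, then $\Omega_j$ contains the convex hull of $x$ and $B(0,\min\{1,r_j\})$.
- **(P3)** For $t\ge m^{-2}$, splitting the integral at $|x|=C\sqrt L$ gives $\int_{\{p<t\}}(1+|x|)\,d\mathbb P\le CtL^{(d+1)/2}$.

**Lemma 1 (The IMQ space).**

*(a) Each $g\in\mathcal H$ extends holomorphically to $\mathbb T_{1/2}$, with $|g(z)|\le(1-4|\mathrm{Im}\,z|^2)^{-1/4}\|g\|$.*

*(b) Let $b>\frac12$ and $y\in\mathbb R^d$. If $g$ is real on $\mathbb R^d$, holomorphic on $\mathbb T_b$, and satisfies $|g(z)|\le e^{-|\mathrm{Re}\,z-y|}$ there, then $g\in\mathcal H$ and $\|g\|\le C_b$.*

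**Proof.** From $k(x,0)=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t-t|x|^2}dt$ we get $k(x,0)=\int e^{i\xi\cdot x}\hat k(\xi)\,d\xi$, where
$$\hat k(\xi)=\pi^{-1/2}\int_0^\infty t^{-1/2}(4\pi t)^{-d/2}e^{-t-|\xi|^2/(4t)}\,dt.$$
The elements of $\mathcal H$ are the real functions $g(x)=\int e^{i\xi\cdot x}u(\xi)\,d\xi$ with $\|g\|^2=\int|u|^2/\hat k<\infty$. For $|v|<\frac12$, Gaussian integration gives $\int e^{-2\xi\cdot v}\hat k(\xi)\,d\xi=(1-4|v|^2)^{-1/2}$. Part (a) follows by Cauchy–Schwarz.

For (b), restricting to $t\in[|\xi|/2+1,|\xi|/2+2]$ gives $\hat k(\xi)\ge c(1+|\xi|)^{-(d+1)/2}e^{-|\xi|}$. Shifting the contour in the Fourier transform of $g$ gives $|u(\xi)|\le Ce^{-b|\xi|}$. Since $2b>1$, the norm is bounded. ∎

By (2), every $h\in\mathcal F$ satisfies $|h(x)|\le C(1+|x|)$. If the score has analytic width $a$, then Lemma 1(a) and Cauchy's estimates show that $h$ is holomorphic on $\mathbb T_a$ and that, for each $a'<a$,
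$$|h(z)|\le C(1+|z|)^C\qquad(|\mathrm{Im}\,z|\le a').\tag{6}$$

We will use a standard Taylor estimate, obtained by restricting to complex lines. If $H$ is holomorphic and bounded by $M$ on the complex ball of radius $r$ about $x$, then its Taylor polynomial of degree $\ell$ has error at most $M(|y-x|/r)^\ell$ at any $y$ with $|y-x|\le r/2$.

**Lemma 2 (Low rank).** *The codimension of $\mathcal N$ is at most $CL^{3d}$. There is a deterministic set $\mathcal F'\subset\mathcal F$ with $\log|\mathcal F'|\le CL^{3d+1}$ that approximates each $h\in\mathcal F$ within $m^{-5}$, uniformly on $B(0,L)$.*

**Proof.** Cover $B(0,L)$ by $CL^{2d}$ balls of radius $1/L$. At each centre, consider the Taylor coefficients of $g_1,\dots,g_d$ and $\nabla\cdot g$ up to degree $\lceil L\rceil$. These are at most $CL^{3d}$ bounded linear functionals of $g\in\mathcal H^d$. If they all vanish, Lemma 1(a) and the Taylor estimate give
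$$|\mathcal Ag(x)|\le CL(4/L)^L\|g\|\le m^{-6}\|g\|\qquad(|x|\le L).$$
Let $W\subset\mathbb R\oplus\mathcal H^d$ be spanned by $(1,0)$ and the representers of these functionals. Then $(1,\phi(x))$ is within $m^{-6}$ of $W$ for $|x|\le L$.

The matrix defining $\mathcal N$ is the Gram matrix of the vectors $(1,\phi(x_i))$. It is therefore the sum of a matrix of rank at most $\dim W$ and a positive semidefinite matrix of trace at most $Nm^{-12}\le m^{-8}$. This proves the first claim. For the second, take an $m^{-6}$-net of the unit ball of $W$. ∎

**Lemma 3 (Sampling).** *With probability at least $1-m^{-10}$, for all $j\le J$, all $h\in\mathcal F$ and both $u\in\{h,|h|\}$,*
$$\Big|\sum_{i\in I_j}u(x_i)-N\int_{\Omega_j}u\,d\mathbb P\Big|\le\frac\eta4\mu_j(h)+CL^{3d+3}\|h\|_j+m^{-2}.\tag{7}$$

**Proof.** Split the buffer into residue classes modulo $\ell=\lceil L^2\rceil$. By (4), $\sup_t\mathbb EV(x_t)<\infty$. Replace the states of a class by independent draws from $\mathbb P$, one at a time and starting from the last. By (4), each replacement changes the joint law by at most $C\rho^\ell$ in total variation. So each class, with its first state removed, is within $CN\rho^\ell$ of an i.i.d. sample.

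Let $|\zeta|\le b$, so that the variance of $\zeta$ is at most $b\int|\zeta|\,d\mathbb P$. By Bernstein's inequality, with probability at least $1-2e^{-y}$, the sum of $\zeta$ over $n'$ independent draws differs from its mean by at most
$$\Big(2n'by\int|\zeta|\,d\mathbb P\Big)^{1/2}+2by\le\frac\eta4n'\int|\zeta|\,d\mathbb P+Cby.$$
Here we used that $\eta$ is bounded below.

Apply this in every class to $\zeta=h1_{\Omega_j}$ and $\zeta=|h|1_{\Omega_j}$, for all $h\in\mathcal F'$ and $j\le J$. With $y$ a large multiple of $L^{3d+1}$, the total failure probability, including the total variation errors, is at most $m^{-10}$. Summing over the classes and restoring their first states proves (7) on $\mathcal F'$ without the last term. Passing to $\mathcal F$ costs at most $(3N+CL^{3d+3})m^{-5}\le m^{-2}$. ∎

### A.2 Consequences of analyticity

**Lemma 4 (Maxima are controlled by integrals).** *If the score has analytic width $a$, then every $h\in\mathcal F$ satisfies*
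$$\|h\|_j\le CL^{-3d-6}\mu_{j+1}(h)+m^{-2}\qquad(0\le j<J),\tag{8}$$
$$\sup_{\mathbb R^d}|h|p\le CL^{3d}\int|h|\,d\mathbb P+m^{-3/2}.\tag{9}$$

**Proof.** We first prove a local statement. Let $K$ be a convex body of diameter at most $CL^{-1/2}$ that contains a point $x$ and some ball of radius $\varrho$. Let $H$ be real at real points, and holomorphic with $|H|\le m$ on the complex ball of radius $a/2$ about $x$. Suppose that $|H(x)|\ge m^{-2}$ and $\sup_K|H|\le2|H(x)|$. We claim that
$$|H|\ge|H(x)|/2\quad\text{on }K\cap B(x,c\varrho L^{-2}).\tag{10}$$
The Taylor polynomial $H_\ell$ of degree $\ell=\lceil L\rceil$ differs from $H$ on $K$ by at most $m(CL^{-1/2})^\ell\le m^{-3}$. Wilhelmsen (1974) proved that a real polynomial of degree at most $\ell$ on a convex body satisfies
$$\sup_K|\nabla H_\ell|\le\frac{4\ell^2}{\mathrm{width}(K)}\sup_K|H_\ell|,$$
where $\mathrm{width}(K)$ is the minimal width. Thus $|\nabla H_\ell|\le CL^2|H(x)|/\varrho$ on $K$, and (10) follows.

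For (8), let $x$ maximize $|h|$ on $\Omega_j$. We may assume $|h(x)|\ge m^{-2}$. Put $r=\min\{1,r_j\}$, so that $|x|\le Cr\sqrt L$. Let $K$ be the convex hull of $x$ and $B(0,r)$, contracted towards $x$ by the factor $1/L$. By (P2), $K\subset\Omega_j$. By (6), we may apply (10) with $H=h$ and $\varrho=r/L$.

The ball
$$B'=B\big((1-2L^{-4})x,\ rL^{-4}\big)$$
lies in $K\cap B(0,r_{j+1})\subset\Omega_{j+1}$, and all its points are within $CrL^{-7/2}$ of $x$. So $|h|\ge\|h\|_j/2$ on $B'$. If $r=1$, then $p\ge\tau$ gives $N\mathbb P(B')\ge cL^{3d+6}$. If $r<1$, then $p\ge c$ on $B'$ and $r^d\ge m^{-1/2}$, which gives the same bound. This proves (8).

For (9), let $x$ maximize $|h|p$. We may assume that the maximum is at least $m^{-3/2}$. Then $|x|\le C\sqrt L$ and $|h(x)|\ge m^{-2}$. Take $K=B(x,L^{-1/2})$ and $H(z)=h(z)e^{s(x)\cdot(z-x)}$. By (6), $|H|\le e^{C\sqrt L}\le m$ on the complex ball. By (5), $|H|p(x)=(1+O(1/L))|h|p$ on $K$. So (10) shows that $|h|p$ is at least a third of its maximum on a ball of radius $cL^{-5/2}$, which gives (9). ∎

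The constant $\kappa$ comes from the following function on the strip $|\mathrm{Im}\,z|\le1$ in $\mathbb C$:
$$\omega(z)=\frac2\pi\,\mathrm{Re}\,\arcsin\big(e^{-\pi z/2}\big).$$
The map $z\mapsto e^{-\pi z/2}$ sends the open strip onto the right half-plane and $(-\infty,0]$ onto $[1,\infty)$. Hence $\omega$ is continuous, takes values in $[0,1]$, and is harmonic in the open strip off $(-\infty,0]$. It equals $1$ on $(-\infty,0]$, vanishes on the boundary lines, and is $O(e^{-\pi\mathrm{Re}\,z/2})$. Moreover,
$$\int_0^\infty\omega(t)\,dt=\frac4{\pi^2}\int_0^1\frac{\arcsin u}u\,du=\frac4{\pi^2}\cdot\frac{\pi\log2}2=\kappa.\tag{11}$$

**Lemma 5 (Restricted range on a strip).** *For $0<\gamma<\kappa$ there are $T,\delta>0$ with the following property. Let $\sigma>0$, and let $H$ be holomorphic near the rectangle $\{|\mathrm{Re}\,z|\le T,\ |\mathrm{Im}\,z|\le1\}$. If $|H|\le e^{\gamma\sigma}$ on the rectangle and $|H(t)|\le e^{\sigma t}$ for $-T\le t\le0$, then $|H(0)|\le e^{-\delta\sigma}$.*

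**Proof.** Let $U(z)=\int_0^\infty\omega(z+t)\,dt$. This function is continuous, harmonic off $(-\infty,0]$, zero on the boundary lines, and at most $C+|\mathrm{Re}\,z|$. By (11), $U(t)=\kappa-t$ for $t\le0$.

Put $t_0=\kappa-\gamma$ and
$$2\delta=U(t_0)-\gamma=\int_0^{t_0}(1-\omega(t))\,dt>0.$$
Define $v(z)=\gamma-U(z+t_0)+\delta\,\mathrm{Re}\cosh z$, and note that $\mathrm{Re}\cosh z\ge\cos(1)\cosh(\mathrm{Re}\,z)$ on the strip. For $T$ large, $v\ge\gamma$ on all four sides of the rectangle. Also $v(t)\ge t$ on $[-T,-t_0]$, and $v$ is harmonic in the rectangle with this segment removed. The maximum principle for $\log|H|-\sigma v$ gives $\log|H(0)|\le\sigma v(0)=-\delta\sigma$. ∎

**Lemma 6 (The discarded tail).** *Let the score have analytic width $a$, and fix $0<\epsilon<a\kappa$. For large $m$, every $h\in\mathcal F$ satisfies*
$$\int_{\Omega^c}|h|\,d\mathbb P\le\frac1L\int_\Omega|h|\,d\mathbb P+Q_0,\qquad Q_0=m^{-1}e^{-(a\kappa-\epsilon)\sigma_m}.$$

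**Proof.** Choose $0<a'<a$ and $0<\gamma<\kappa$ with $a'\gamma>a\kappa-\epsilon$, and take $T,\delta$ from Lemma 5. Let $Q=\max\{Q_0,\sup|h|p\}$. For $x$ in the layer $\{m^{-1}e^{-\sigma_m}\le p<\tau\}$, set
$$\sigma=a'|s(x)|,\qquad x(z)=x-a'z\frac{s(x)}{|s(x)|},\qquad H(z)=\frac{h(x(z))\,p(x)}{C_1Q}.$$
By (5) we can fix $C_1\ge1$ so that $p(x(t))\ge p(x)e^{-\sigma t}/C_1$ for real $|t|\le T$. Then $|H(t)|\le e^{\sigma t}$ for these $t$. On the rectangle, (6) and (P1) give
$$|H|\le L^C\tau/Q_0\le L^Ce^{(a\kappa-\epsilon)\sigma_m}\le e^{\gamma\sigma}.$$
Lemma 5 now yields $|h(x)|p(x)\le C_1Qe^{-c\sqrt L}$.

The layer has volume at most $CL^{d/2}$, and (9) gives $Q\le CL^{3d}\int|h|\,d\mathbb P+Q_0$. So the layer contributes at most $\frac1{2L}(\int|h|\,d\mathbb P+Q_0)$ to the integral. By (P3) and $a\kappa<1$, the rest of $\Omega^c$ contributes at most $Q_0/4$. Write $\int=\int_\Omega+\int_{\Omega^c}$ and move the second part to the left-hand side. ∎

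### A.3 Proof of Theorem 1

Consider the call of Algorithm 2 that produced $\mathbf D_n$, and work on the event of Lemma 3. We have $\mathbb P(\Omega)\to1$ and $m\le(1-3\eta)N$. So (7) with $h=1$ gives $|I_0|\ge m$, and the algorithm enters its loop.

By the Stein identity, $E(w)=\sup_{h\in\mathcal F}[\sum_iw_ih(x_i)-m\int h\,d\mathbb P]$. The minimax theorem therefore gives the value of the rebalancing problem at stage $j$:
$$\min_vE(w+v)=\sup_{h\in\mathcal F}\Big[\sum_iw_ih(x_i)-m\int h\,d\mathbb P-\eta_j\sum_{i\in I_j}|h(x_i)|\Big].\tag{12}$$
Let $e_j$ denote this value.

**Sampling error.** At stage $0$ all weights equal $m/N$. Applying (7) to both sums in (12) gives
$$e_0\le\sup_{h\in\mathcal F}\Big[m\int_{\Omega^c}|h|\,d\mathbb P+CL^{3d+3}\|h\|_0+2m^{-2}-\frac\eta2\mu_0(h)\Big].\tag{13}$$

**Rounding error.** The total displacement during one flight step lies in $\mathcal N$ and has Euclidean norm at most $\sqrt N$. It therefore changes $E$ by at most $m^{-4}\sqrt N\le m^{-3}$. When the flight ends, the shell has at most $\mathrm{codim}\,\mathcal N\le CL^{3d}$ fractional coordinates. Dropping them changes $\sum_iw_ih(x_i)$ by at most $CL^{3d}\|h\|_j$. So (12) gives, for $j<J$,
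$$e_{j+1}\le e_j+m^{-3}+\sup_{h\in\mathcal F}\Big[CL^{3d}\|h\|_j-\frac\eta J\sum_{i\in I_{j+1}}|h(x_i)|\Big].\tag{14}$$

**Case 1.** Discard the negative terms in (13) and (14), and use $\|h\|_j\le C\sqrt L$ and (P3). This gives $e_0\le CL^{8d+6}$, and each stage adds at most $CL^{3d+1/2}$. So $E(w)\le CL^{8d+6}$ when the loop ends. By (3), the final adjustment changes at most $E(w)$ indices, each with $\|\phi(x_i)\|\le C\sqrt L$. Hence $m\,\mathrm{KSD}(q_{\mathbf D_n})\le CL^{8d+7}$.

**Case 2.** Fix $0<\epsilon<a\kappa$. Insert Lemma 6 and (8) into (13), using $\mu_1\le\mu_0$ and $m\le N$. The coefficient of $\mu_0(h)$ is at most $L^{-1}+CL^{-3}-\eta/2<0$. Therefore
$$e_0\le e^{-(a\kappa-\epsilon)\sigma_m}+m^{-1}.$$
By (7), $J\le L^5$ and (8), the bracket in (14) is at most
$$\frac\eta J\Big[CL^{3d+5}\|h\|_j-\tfrac12\mu_{j+1}(h)+m^{-2}\Big]\le\frac\eta J\Big[\Big(\frac CL-\frac12\Big)\mu_{j+1}(h)+CL^{3d+5}m^{-2}\Big].$$
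The coefficient of $\mu_{j+1}(h)$ is again negative. Let $w'$ be the weight vector after the flight of stage $J$. Summing (14) over $j$ gives
$$E(w')\le e^{-(a\kappa-\epsilon)\sigma_m}+2m^{-1}<1.\tag{15}$$

It remains to treat the last drop and the final adjustment. Let $\Gamma\subset I_J$ be the set of fractional coordinates of $w'$, and let $\xi=\sum_iw'_i-m$. Then $|\Gamma|\le CL^{3d}$ and $|\xi|\le E(w')<1$. After the drop, the number of selected indices falls short of $m$ by $\sum_{i\in\Gamma}w'_i-\xi$. This is an integer in $(-1,|\Gamma|+1)$, so it lies between $0$ and $|\Gamma|$. The indices in $\Gamma$ are unselected, so the adjustment only adds indices from $I_J$.

Let $v$ be the final $0/1$ vector minus $w'$. It is supported on $I_J$, with $\sum_iv_i=-\xi$ and $\|v\|_1\le2|\Gamma|$. Since $\phi$ is Lipschitz on $B(0,1)$,
$$\Big\|\sum_iv_i\phi(x_i)\Big\|\le|\xi|\,\|\phi(0)\|+CL^{3d}m^{-1/(2d)}.$$
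Together with (15) and $\sigma_m\le C\sqrt L$, this gives $m\,\mathrm{KSD}(q_{\mathbf D_n})\le Ce^{-(a\kappa-\epsilon)\sigma_m}$. Since $\epsilon$ is arbitrary, the high-probability bound follows.

**Expectations.** The output always lies in $\Omega$, so its squared KSD is at most $CL$. The complement of the event of Lemma 3 contributes at most $CLm^{-10}$, which is negligible in both cases. ∎

### A.4 Proof of Theorem 2

We show that an empty ball of fixed radius touching the dictionary forces a discrepancy that depends only on the score at its centre. We then find such a ball near the point that defines $\sigma_m$. The first lemma is a converse to Lemma 5.

**Lemma 7 (An extremal function).** *For each $\gamma>\kappa$ there is $C$ with the following property. For every $\sigma\ge1$ there is a function $G$, holomorphic with $|G|\le1$ on $\{|\mathrm{Im}\,z|<1\}$ and positive on $\mathbb R$, such that*
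$$\log G(0)\ge-\gamma\sigma-C,\qquad(\log G)'(t)\ge\sigma-C(1+|t|)\quad(t\le0).$$

**Proof.** Choose $\nu$ so large that $\beta_0=\nu\pi/2-\log6$ is positive and $\nu\pi\kappa/2\le\gamma\beta_0$. Define
$$F(z)=\frac{2+\cosh\big(\nu\arccos e^{-\pi z/2}\big)}{2+\cosh(\nu\pi/2)}.$$
The function $\arccos$ only changes sign across $[1,\infty)$, and $\cosh$ is even. So $F$ is holomorphic on the whole strip. Since $0\le\mathrm{Re}\arccos u\le\pi/2$ on the right half-plane, $|F|\le1$.

On $\mathbb R$ the function $F$ is positive, and we put $\beta=-\log F$. It has three properties.

- For $t\le0$ the numerator is $2+\cos(\nu\,\mathrm{arccosh}\,e^{-\pi t/2})\in[1,3]$. So $\beta\ge\beta_0$ there. Also $\beta''$ is bounded there, because $\beta$ is smooth and the first two derivatives of $\mathrm{arccosh}\,e^{-\pi t/2}$ are bounded for $t\le-1$.
- For $t\ge0$ we have $\beta(t)\le\nu\pi\omega(t)/2$, because $\log(2+\cosh(\cdot))$ is $1$-Lipschitz.
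- As a function of $u=e^{-\pi z/2}$, $F$ is holomorphic at $u=0$ with value $1$. So $F-1$, $\beta'$ and $\beta''$ decay exponentially at $+\infty$.

Let $\Delta=\beta_0/\sigma$ and $G(z)=\prod_{j\ge0}F(z+j\Delta)$. The product converges locally uniformly, is bounded by $1$, and is positive on $\mathbb R$. We use the Riemann sum bound
$$\Big|\sum_{j\ge0}\zeta(t+j\Delta)-\frac1\Delta\int_t^\infty\zeta\Big|\le\int_t^\infty|\zeta'|.$$
With $\zeta=\beta$ and (11), it gives $-\log G(0)\le\nu\pi\kappa/(2\Delta)+C\le\gamma\sigma+C$. With $\zeta=-\beta'$ and $t\le0$, it gives $(\log G)'(t)\ge\beta(t)/\Delta-C(1+|t|)\ge\sigma-C(1+|t|)$. ∎

**Lemma 8 (The cost of an empty ball).** *For each $\epsilon>0$ there are $r_*\ge1$ and $c>0$ such that, for every finite multiset $\mathbf D$ and every $y$ with $\mathrm{dist}(y,\mathbf D)=r_*$,*
$$|\mathbf D|\,\mathrm{KSD}(q_{\mathbf D})\ge c\,e^{-(\kappa/2+\epsilon)|s(y)|}.$$

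**Proof.** Choose $b\in(\frac12,1)$, $\gamma>\kappa$ and $r_*\ge1$ so that $\gamma b/\chi\le\kappa/2+\epsilon$, where $R_*=\sqrt{1+r_*^2}$ and $\chi=r_*/R_*$. Let $M\ge1$ be a large constant, fixed below. Take $G$ from Lemma 7 with $\sigma=b|s(y)|/\chi+M$, and put $Y(t)=G(t)e^{-Mt^2/2}$. For $t\le0$,
$$Y'(t)/Y(t)\ge b|s(y)|/\chi+(M-C)(1+|t|).\tag{16}$$
Define
$$R(z)=\Big(1+\sum_l(z_l-y_l)^2\Big)^{1/2},\qquad t(z)=\frac{R_*-R(z)}b,\qquad g(z)=-(z-y)\,Y(t(z)).$$

Let $x$ be real with $r=|x-y|\ge r_*$. Then $t\le0$ and $r/R\ge\chi$, so (16) gives
$$\mathcal Ag(x)=rY\Big[\frac r{bR}\frac{Y'}Y-\frac dr-s(x)\cdot\frac{x-y}r\Big]\ge rY\Big[\frac\chi b(M-C)(1+|t|)-d-|s(x)-s(y)|\Big].$$
Since $|s(x)-s(y)|\le Cr\le C(R_*+|t|)$, we can fix $M$, independently of $y$ and $\mathbf D$, so that the last bracket is at least $1$. Then $\mathcal Ag>0$ on $\mathbf D$. The point of $\mathbf D$ nearest to $y$ has $t=0$, so
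$$\sum_{x\in\mathbf D}\mathcal Ag(x)\ge G(0)\ge c\,e^{-(\kappa/2+\epsilon)|s(y)|}.$$

It remains to show that $\|g\|\le C$. For $z=x+iv\in\mathbb T_b$ we have $\mathrm{Re}(R^2)=1+|x-y|^2-|v|^2>|x-y|^2$. So $R$ is holomorphic there and $\mathrm{Re}\,R\ge|x-y|$. Also
$$2(\mathrm{Im}\,R)^2=|R^2|-\mathrm{Re}(R^2)\le2|v|^2,$$
so $|\mathrm{Im}\,t|<1$. Thus $g$ is holomorphic on $\mathbb T_b$, and $|g(z)|\le|z-y|e^{M/2-M(\mathrm{Re}\,t)^2/2}\le Ce^{-|x-y|}$. Lemma 1(b) completes the proof. ∎

**Proof of Theorem 2.** Repeating every point equally often leaves $q_{\mathbf D}$ unchanged, so we may assume $m/2<|\mathbf D|\le m$. We may also assume $|\mathbf D|\,\mathrm{KSD}(q_{\mathbf D})\le1$, since otherwise the bound holds. Fix $\epsilon>0$, take $r_*$ from Lemma 8, and let $M\ge1$ be a large constant. In this proof $C,c$ do not depend on $M$, while $C_M,c_M$ may. We take $m$ large in terms of $\epsilon$ and $M$.

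**A smoothed count.** Define
$$u(y)=\sum_{x\in\mathbf D}e^{-M|x-y|^2/2},\qquad \bar r(y)=\frac1{u(y)}\sum_{x\in\mathbf D}|x-y|\,e^{-M|x-y|^2/2}.$$
Jensen's inequality gives $e^{M\bar r(y)^2/2}\le|\mathbf D|/u(y)$. Hence
$$\mathrm{dist}(y,\mathbf D)\le\bar r(y)\le\sqrt{\tfrac2M\log\tfrac m{u(y)}},\qquad|\nabla\log u(y)|\le M\bar r(y).\tag{17}$$
For a unit vector $v$, the function $g(x)=v\,e^{-M|x-y|^2/2}$ has $\|g\|\le C_M$ by Lemma 1(b). It satisfies
$$\sum_{x\in\mathbf D}\mathcal Ag(x)=v\cdot\Big(\sum_{x\in\mathbf D}s(x)e^{-M|x-y|^2/2}-\nabla u(y)\Big).$$
The left-hand side is at most $C_M$ in absolute value, and $s$ is Lipschitz. Therefore
$$|\nabla\log u(y)-s(y)|\le C\bar r(y)+C_M/u(y).\tag{18}$$

**Mass near the origin.** If $y\in\mathbf D$, then $u(y)\ge1$. So (17), (18) and (P1) give
$$|y|\le C_M\Big(1+\sqrt{\log(m/u(y))}\Big).\tag{19}$$
In particular $\mathbf D\subset B(0,C_M\sqrt L)$, and some set of diameter $1$ contains at least $c_MmL^{-d/2}$ points of $\mathbf D$. At those points $u\ge c_MmL^{-d/2}$, so by (19) their norms are at most $C_M\sqrt{\log L}$. It follows that $mL^{-C_M}\le u(0)\le m$.

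**Locating an empty ball.** Choose $x_*$ with $p(x_*)=1/m$ and $|s(x_*)|=\sigma_m$. Follow the ray from $0$ through $x_*$ to the first point $y_1$ with $u(y_1)=e^{-Mr_*^2/2}$. On the segment $[0,y_1]$, (17) and (18) give $|\nabla\log(u/p)|\le C\sqrt{L/M}$. Integrating along the segment,
$$|\log(mp(y_1))|\le C|y_1|\sqrt{L/M}+C_M\log L.$$
By the upper bound on $p$ in (5), this forces $|y_1|\le C\sqrt L$. Hence $|\log p(y_1)-\log p(x_*)|\le CL/\sqrt M$.

For large $M$, the lower bound on $p$ in (5) then shows that both $y_1$ and $x_*$ have norm at least $c\sqrt L$. They lie on the same ray, so (P1) gives $|y_1-x_*|\le C\sqrt{L/M}$.

The value of $u(y_1)$ and (17) imply $r_*\le\mathrm{dist}(y_1,\mathbf D)\le C\sqrt{L/M}$. Move from $y_1$ towards a nearest point of $\mathbf D$ until reaching a point $y$ with $\mathrm{dist}(y,\mathbf D)=r_*$. For $M$ large enough,
$$|s(y)|\le\sigma_m+C\sqrt{L/M}\le(1+\epsilon)\sigma_m.$$
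Lemma 8 gives $m\,\mathrm{KSD}(q_{\mathbf D})\ge c\exp(-(\kappa/2+\epsilon)(1+\epsilon)\sigma_m)$. Since $\epsilon$ is arbitrary and $e^{-\kappa\sigma_m/2}=2^{-\sigma_m/\pi}$, the theorem follows. ∎

### A.5 Proofs of the corollaries

Algorithm 2 is called once for each value of $m$, and $\sum_mm^{-10}<\infty$. By the Borel–Cantelli lemma, the high-probability bounds of Theorem 1 almost surely hold for all large $n$. For $a=\frac12$ the bound of Case 2 matches Theorem 2, which proves Corollary 1. For any $a>0$ it gives the second claim of Corollary 2.

For the first claim, let $\mathbf D'_{m+1}$ be $\mathbf D'_m$ with $x$ appended. By (2) and the triangle inequality,
$$m\,\mathrm{KSD}(q_{\mathbf D'_m})+(m+1)\,\mathrm{KSD}(q_{\mathbf D'_{m+1}})\ge\|\phi(x)\|\ge\sqrt d.$$
So one of any two consecutive terms is at least $\sqrt d/2$. ∎

## Appendix B. Computational Complexity

Algorithm 1 stores $O(m)$ chain states. It evaluates $\tilde p$ and $s$ only at chain states, where MALA has already computed them.

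We count operations in real arithmetic. One call of Algorithm 2 forms and diagonalizes a matrix of order at most $N=O(m)$. It makes at most $N$ flight moves, each of which requires a null vector of a linear system. It also solves at most $L^5+1$ convex quadratic programs with box constraints.

These programs need not be solved exactly. An error of $m^{-2}$ in each value of $E$ adds at most $(J+1)m^{-2}$ to (15), which does not affect Theorem 1. Projected gradient descent reaches this accuracy in polynomially many steps, because the box has diameter at most $\sqrt N$ and the matrix has norm at most $CmL$. One call therefore takes time polynomial in $m$, though more than one update of KSDT.

To reduce the cost, Algorithm 2 may be called only when $f$ has doubled, which gives $O(\log f(n))$ calls up to time $n$. The dictionary size then stays between $f(n)/2$ and $f(n)$ with high probability. By (P1) this changes $\sigma_m$ by $O(1)$, so the KSD bounds of Theorem 1 continue to hold.
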